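\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\BB{{\mathbb B}}
\def\E{{\mathcal E}}
\def\D{{\mathcal D}}
\def\A{{\mathcal A}}
\def\O{{\mathcal O}}
\def\loc{{\rm loc}}
\def\one{{\bf 1}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}

\title{Positivity of the heat kernel on data spaces: the critical exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
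\begin{document}
\maketitle

\begin{abstract}
Data spaces are an abstract setting for kernel based approximation from massive data.
Their definition mentions no operator and no random walk.
It asks that a heat kernel, formed from an orthonormal system of continuous functions, satisfy a Gaussian upper bound in modulus.
We find the smoothness at which this bound forces the kernel to be non-negative, and hence to come from a diffusion process.
It does so if the orthonormal functions are H\"older continuous with exponent $1/2$.
It does not for any smaller exponent: we construct data spaces on self-similar networks of finite length in $\RR^3$ whose heat kernels change sign at all times.
The same dichotomy holds in the heat kernel framework of Kerkyacharian and Petrushev.
Under the Bernstein-Lipschitz condition, we deduce that every data space on a compact Riemannian manifold comes from a uniformly elliptic operator, which is a converse to Aronson's theorem, and that every compact data space has smooth partitions of unity.
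\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the analysis of large data sets starts from a random walk.
One joins nearby data points, lets their number grow, and obtains in the limit a diffusion on the set which carries the data \cite{BN,CL}.
The eigenfunctions of its generator play the part of trigonometric monomials.
They lead to localized kernels, to quadrature formulas, and to approximations which need no training.

It was observed in \cite{MM,FM} that this approximation theory uses very little about the diffusion.
In \cite{Mh}, Mhaskar collected what it does use in the definition of a \emph{data space}; recent accounts are given in \cite{MTJ,OD}.
One starts with a metric measure space, numbers $0=\lambda_0\le\lambda_1\le\cdots$, and a complete orthonormal system $\{\phi_k\}$ of continuous functions with $\phi_0>0$.
The main assumption concerns the heat kernel
\begin{equation}\label{heat}
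K_t(x,y)=\sum_{k=0}^\infty \exp(-\lambda_k^2t)\phi_k(x)\phi_k(y),
\end{equation}
and reads
\begin{equation}\label{gauss}
|K_t(x,y)|\le \kappa_1t^{-q/2}\exp\left(-\kappa_2\frac{\rho(x,y)^2}{t}\right),\qquad 0<t\le 1.
\end{equation}
The modulus is there because nothing is assumed about the sign of $K_t$.
A parallel theory of frames and function spaces \cite{CKP,KP} rests on similar hypotheses, which we recall in Example~\ref{ex:kp}.

How much more general than a diffusion is a data space?
If $K_t\ge0$, then a suitable normalization of $K_t$ is the transition density of a Markov process, and the random walk is back.
So one has to decide whether the size estimate \eqref{gauss} implies the maximum principle.
Heat kernels which change sign are familiar from operators of higher order \cite{Da95} and from metric graphs \cite{KPS}, but the standard examples of either kind are not data spaces (see Section~\ref{sec:examples}).
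Classical results such as \cite{Pa} run in the other direction: they assume positivity, and restrict the order of the generator.
We are not aware of an earlier proof or counterexample.
It turns out that the answer depends on the H\"older exponent of the functions $\phi_k$.

Our results can be summarized as follows.
\begin{itemize}
\item If each $\phi_k$ is H\"older continuous with exponent $1/2$, then $K_t\ge0$. No bound on the H\"older constants is needed. This covers every data space satisfying the Bernstein-Lipschitz condition, which is assumed in all the main theorems of \cite{Mh}.
\item For every $\alpha<1/2$ there is a compact data space in $\RR^3$ whose functions $\phi_k$ are H\"older continuous with exponent $\alpha$, and whose heat kernel takes negative values for every $t>0$.
\item The exponent $1/2$ is also the exact threshold under the hypotheses of \cite{KP}.
\item On a compact Riemannian manifold, a data space with $K_t\ge0$ is the eigen-system of a uniformly elliptic operator in divergence form. The closest result that we know is in \cite{ERZ}, where the operator is assumed to be in divergence form, and its ellipticity is deduced from lower bounds on the kernel.
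\item For compact spaces, the assumption of a partition of unity can be removed from the main theorems of \cite{Mh}. We also give conditions under which \eqref{gauss} implies the matching lower bound.
\end{itemize}

The dichotomy resembles Onsager's theorem for the Euler equations \cite{CET,Is}, and our starting point is a commutator estimate in the spirit of \cite{CET}.
The failure of the chain rule for a function $f$ is measured by the fourth moment of the increments of $f$ with respect to $K_t/t$.
This moment tends to $0$ when the H\"older exponent exceeds $1/2$.
At the exponent $1/2$ it is merely bounded, and a further argument is needed to find its sign.
In the counterexample, a vertex condition which violates the maximum principle is spread over a Cantor set, so that it no longer produces any discontinuity.
Our proof of its Gaussian bound uses the exponential weights of Davies \cite{Da89}.
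The way in which continuity is used in Lemma~\ref{lem:osc} is inspired by the removability theorems of Jones and Smirnov \cite{JS}.
Smooth bump functions for positive heat kernels were constructed by a different method in \cite{RST}.

Section~\ref{sec:examples} contains examples which explain the problem, and Section~\ref{sec:setup} contains the definitions.
We state the theorems in Section~\ref{sec:main}.
After some preparation in Section~\ref{sec:prep}, we study the chain rule in Section~\ref{sec:chain} and construct the network in Section~\ref{sec:network}.
These two sections are the core of the paper, and can be read independently.
The proofs are completed in Section~\ref{sec:proofs}.
Two known facts about semigroups are quoted in Appendix~\ref{sec:app}.

\section{Motivating examples}\label{sec:examples}

\begin{example}\label{ex:elliptic}
Let $\XX$ be a compact, connected Riemannian manifold of dimension $q$, and let $A$ be a measurable field of symmetric endomorphisms of the tangent spaces, bounded above and below by positive constants.
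The heat kernel of $-\dv(A\nabla)$ is continuous and satisfies \eqref{gauss}, together with a lower bound of the same form.
This is Aronson's theorem \cite{Ar}; see \cite{SC} for manifolds.
In particular, the kernel is positive. \qed
\end{example}

\begin{example}\label{ex:biharmonic}
The heat kernel of $d^4/dx^4$ on the circle is smooth, has integral $1$, and changes sign for small $t$.
However, it spreads to a distance $t^{1/4}$ in time $t$, so that \eqref{gauss} fails. \qed
\end{example}

\begin{example}\label{ex:star}
We glue three copies of $[0,1]$, labelled $-1,0,1$, at the point $0$.
We consider the form $\sum_j\int_0^1u_j'(x)^2dx$ on triples of $H^1$ functions subject to the single condition
\begin{equation}\label{vertex}
u_{-1}(0)-2u_0(0)+u_1(0)=0.
\end{equation}
Let $N_t$ be the Neumann heat kernel of $[0,1]$, and $M_t$ be the kernel with the condition at $0$ changed to the Dirichlet condition.
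The semigroup acts by $M_t$ on the component of $(u_{-1},u_0,u_1)$ along $(1,-2,1)$, and by $N_t$ on the orthogonal component.
It preserves constants, and satisfies \eqref{gauss} by the method of images.
Between the edges $-1$ and $1$, its kernel is $-(N_t-M_t)/6<0$.
This is not a data space, because the eigenfunctions jump at the vertex. \qed
\end{example}

\begin{example}\label{ex:kp}
The following hypotheses are the basis of \cite{KP}; see also \cite{CKP}.
The measure $\mu^*$ is a doubling measure on a metric space, and $K_t$ is the heat kernel of a non-negative self-adjoint operator on the real space $L^2(\mu^*)$.
We write $\mathcal G_t(x,y)=c_1\mu^*(\BB(x,\sqrt t))^{-1}\exp(-c_2\rho(x,y)^2/t)$.
For some $\alpha>0$, all $0<t\le1$, and $\rho(x,x')\le\sqrt t$, it is assumed that
\begin{equation}\label{kp}
|K_t(x,y)|\le \mathcal G_t(x,y),\quad
|K_t(x,y)-K_t(x',y)|\le\left(\frac{\rho(x,x')}{\sqrt t}\right)^{\alpha}\mathcal G_t(x,y),\quad
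\int K_t(x,y)d\mu^*(y)=1.
\end{equation}
The principal examples come from Dirichlet forms, for which $K_t\ge0$. \qed
\end{example}

\section{The set-up and definitions}\label{sec:setup}

All functions in this paper are real valued.
We denote by $(\XX,\rho)$ a separable metric space, by $\BB(x,r)$ its closed balls, and by $\mu^*$ a positive Borel measure on $\XX$ which is finite on balls.
The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\mu^*$.
The class $C^\alpha_\loc$ consists of the functions which are H\"older continuous with exponent $\alpha$ on every ball.
We say that $\XX$ is \textbf{quasiconvex} if any two points $x,y$ are joined by a curve whose length is at most a fixed multiple of $\rho(x,y)$.

\subsection{Data spaces}

The definitions in this subsection are taken from \cite[Section~3]{Mh}.
Let $\XX$ be connected, and $0=\lambda_0\le\lambda_1\le\cdots$, with $\lambda_k\to\infty$.
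Let $\{\phi_k\}\subset L^1(\mu^*)\cap C_0(\XX)$ be an orthonormal system with $\phi_0>0$, whose span $\Pi_\infty$ is dense in $C_0(\XX)$ and in $L^2(\mu^*)$.
We write $\Pi_n=\operatorname{span}\{\phi_k:\lambda_k<n\}$.

\begin{definition}\label{def:data}
The tuple $\Xi=(\XX,\rho,\mu^*,\{\lambda_k\},\{\phi_k\})$ is a \textbf{data space} with exponent $q\ge1$ if it has the following four properties.
\begin{enumerate}
\item Closed balls are compact.
\item (\textbf{Ball measure condition}) Spheres have measure $0$, and $\mu^*(\BB(x,r))\le\kappa r^q$ for $x\in\XX$, $r>0$.
\item (\textbf{Gaussian upper bound}) The kernel \eqref{heat} satisfies \eqref{gauss} for all $x,y\in\XX$.
\item (\textbf{Essential compactness}) There are compact sets $\mathbb K_n$, with diameters of polynomial growth, outside of which the supremum and the integral of $(\sum_{\lambda_k<n}\phi_k^2)^{1/2}$ are $\O(n^{-S})$ for every $S$.
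\end{enumerate}
If $\XX$ is compact, it is understood that $\mu^*(\XX)=1$ and $\phi_0\equiv1$.
\end{definition}

The last property holds trivially for compact spaces, and we will never use it.

\begin{definition}\label{def:bl}
The \textbf{Bernstein-Lipschitz condition} holds if there are numbers $B_n$ such that each $P\in\Pi_n$ has Lipschitz constant at most $B_n\|P\|_\infty$.
\end{definition}

\begin{definition}\label{def:pu}
We write $f\in C^\infty$ if the uniform distance from $f$ to $\Pi_n$ is $\O(n^{-S})$ for every $S$.
A compact data space admits a \textbf{partition of unity} if, for every $r>0$, the constant $1$ is a finite sum of non-negative functions in $C^\infty$, each supported on a ball of radius $r$.
\end{definition}

\subsection{Signed diffusions}

The following notion includes both data spaces and Example~\ref{ex:kp}.

\begin{definition}\label{def:signed}
Let $L$ be a non-negative self-adjoint operator on $L^2(\mu^*)$, and $\phi_0$ be a bounded Borel function with a positive infimum on every ball.
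We call $P_t=\exp(-tL)$ a \textbf{signed diffusion} if, for $0<t\le1$, it has a symmetric kernel $K_t$ such that for all $x\in\XX$,
\begin{equation}\label{moments}
\int_\XX K_t(x,y)\phi_0(y)d\mu^*(y)=\phi_0(x),\qquad
\int_\XX|K_t(x,y)|\rho(x,y)^ad\mu^*(y)\le\kappa_3t^{a/2},\quad 0\le a\le4.
\end{equation}
\end{definition}

Let $\E(u,v)=\langle L^{1/2}u,L^{1/2}v\rangle$, and let $\D$ be the domain of this form, with the norm $(\|u\|_2^2+\E(u))^{1/2}$.
For all forms, we abbreviate $\E(u,u)$ by $\E(u)$.
We set $\E(u)=\infty$ if $u\notin\D$, and
$$
\E_t(u,v)=t^{-1}\langle u-P_tu,v\rangle.
$$
By the spectral theorem, $\E_t(u)\ge0$, and $\E_t(u)$ increases to $\E(u)$ as $t\downarrow0$.
In particular, $\E$ is lower semi-continuous on $L^2(\mu^*)$.

\medskip
\noindent\textbf{The constant convention.}
\emph{The letters $c,c_0,c_1,\cdots$ stand for positive numbers determined by the space and the semigroup. They may change from line to line, and any further dependence is indicated.}

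\section{Main results}\label{sec:main}

Our first theorem shows that H\"older continuity with exponent $1/2$ forces positivity.

\begin{theorem}\label{th:positive}
{\rm (a)} Let $P_t$ be a signed diffusion. If $\phi_0\in C^{1/2}_\loc$, and $\D\cap C^{1/2}_\loc$ is dense in $\D$, then $K_t\ge0$ almost everywhere.\\
{\rm (b)} Let $\Xi$ be a data space with $\phi_k\in C^{1/2}_\loc$ for every $k$; for instance, one which satisfies the Bernstein-Lipschitz condition. Then
$$
K_t(x,y)\ge0,\qquad x,y\in\XX,\ t>0.
$$
Moreover, $K_t(x,y)/(\phi_0(x)\phi_0(y))$ is the transition density, with respect to $\phi_0^2d\mu^*$, of a stationary reversible Markov process with continuous paths.
\end{theorem}

The second theorem shows that no smaller exponent will do.

\begin{theorem}\label{th:negative}
Let $0<\alpha<1/2$, and $q\ge1$ be an integer.
There is a data space with exponent $q$ on a compact, quasiconvex set $\XX\subset\RR^{q+2}$, with the Euclidean distance, which has the following properties.\\
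{\rm (a)} Each $\phi_k$ is H\"older continuous with exponent $\alpha$, the measure is doubling, and \eqref{kp} holds.\\
{\rm (b)} For every $t>0$, there are $x,y\in\XX$ with $K_t(x,y)<0$.
\end{theorem}

\begin{cor}\label{cor:kp}
Let $0<\alpha\le1$. The hypotheses of Example~\ref{ex:kp} imply that $K_t\ge0$ if and only if $\alpha\ge1/2$.
\end{cor}

The remaining theorems concern compact data spaces with $K_t\ge0$ for all $t$.
By Theorem~\ref{th:positive}, they apply whenever the Bernstein-Lipschitz condition holds.
The first of them is a converse to Example~\ref{ex:elliptic}.

\begin{theorem}\label{th:aronson}
Let $\XX$ be a smooth, compact, connected Riemannian manifold without boundary, with its geodesic distance $\rho$ and normalized volume $\mu^*$.
Let $\Xi$ be a data space on $(\XX,\rho,\mu^*)$ with $K_t\ge0$.
Then $\D=H^1(\XX)$, and there is a measurable symmetric field $A$, with $c_1I\le A\le c_2I$, such that
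\begin{equation}\label{divform}
\E(u)=\int_\XX A\nabla u\cdot\nabla u\,d\mu^*,\qquad u\in\D.
\end{equation}
Thus, $-\dv(A\nabla\phi_k)=\lambda_k^2\phi_k$ for every $k$.
\end{theorem}

\begin{rem}
The spaces in Theorem~\ref{th:negative} are not manifolds.
We do not know whether the hypothesis $K_t\ge0$ can be omitted from Theorem~\ref{th:aronson} when the $\phi_k$ are merely continuous. \qed
\end{rem}

\begin{theorem}\label{th:lower}
Let $\Xi$ be a compact, quasiconvex data space.\\
{\rm (a)} Suppose either that $q<2$ and $K_t\ge0$, or that the Bernstein-Lipschitz condition holds with $B_n\le cn$ for $n\ge1$. Then
\begin{equation}\label{lower}
K_t(x,y)\ge c_1t^{-q/2}\exp\left(-c_2\frac{\rho(x,y)^2}{t}\right),\qquad x,y\in\XX,\ 0<t\le1.
\end{equation}
{\rm (b)} If $q=1$, then $K_t\ge0$ for all $t$ if and only if every $\phi_k$ is H\"older continuous with exponent $1/2$.
\end{theorem}

\begin{theorem}\label{th:partition}
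Every compact data space with $K_t\ge0$ admits a partition of unity.
\end{theorem}

\begin{rem}
Theorems~4.1 and 4.3 of \cite{Mh} assume both the Bernstein-Lipschitz condition and a partition of unity.
For compact spaces, the first of these assumptions therefore implies the second. \qed
\end{rem}

\section{Preparatory results}\label{sec:prep}

\begin{lemma}\label{lem:basic}
Let $\Xi$ be a data space, and define $L$ by $L\phi_k=\lambda_k^2\phi_k$.
Then $P_t$ is a signed diffusion with the kernel \eqref{heat}.
This kernel is continuous, the support of $\mu^*$ is $\XX$, and
\begin{equation}\label{christoffel}
\sum_{\lambda_k<n}\phi_k(x)^2\le cn^q,\qquad n\ge1,\ x\in\XX.
\end{equation}
\end{lemma}

\begin{proof}
We obtain \eqref{christoffel} from \eqref{gauss} with $y=x$ and $t=n^{-2}$.
Hence, the series \eqref{heat} converges uniformly, and also in $L^2(\mu^*)$ for each fixed $x$.
This gives the continuity, and the identity in \eqref{moments}.
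The moment estimates follow from \eqref{gauss} and the ball measure condition by summing over the annuli $2^j\sqrt t<\rho(x,y)\le2^{j+1}\sqrt t$.
If $\mu^*(\BB(x,r))=0$, then \eqref{moments} gives $\phi_0(x)\le\kappa_3\|\phi_0\|_\infty t/r^2$ for all small $t$, which is impossible.
\end{proof}

For a function $f$ on $\XX$, we use the abbreviations
$$
\Delta f=f(x)-f(y),\qquad \bar f=\tfrac12(f(x)+f(y)),\qquad \rho=\rho(x,y).
$$

\begin{lemma}\label{lem:cutoff}
Let $P_t$ be a signed diffusion, $x_0\in\XX$, and $R>0$.
There is a Lipschitz function $\zeta_R:\XX\to[0,1]$ with bounded support, equal to $1$ on $\BB(x_0,R)$, such that
$$
\E(\zeta_Ru)\le\E(u)+cR^{-2}\|u\|_2^2,\qquad u\in\D.
$$
\end{lemma}

\begin{proof}
Let $\vartheta=\min\{\pi/2,(\rho(x_0,\circ)/R-1)_+\}$, $\zeta_R=\cos\vartheta$, and $\eta=\sin\vartheta$.
Then
$$
\E_t(\zeta_Ru)+\E_t(\eta u)=\E_t(u)+\frac1t\iint(1-\cos\Delta\vartheta)K_t(x,y)u(x)u(y)d\mu^*(x)d\mu^*(y).
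$$
Since $0\le1-\cos\Delta\vartheta\le\rho^2/R^2$, the last term is at most $cR^{-2}\|u\|_2^2$ by \eqref{moments} and the Schwarz inequality.
We drop $\E_t(\eta u)\ge0$ and let $t\downarrow0$.
\end{proof}

The next lemma substitutes for a Poincar\'e inequality. It is needed only for Theorems~\ref{th:aronson} and \ref{th:lower}.

\begin{lemma}\label{lem:osc}
Let $\Xi$ be a compact data space with $K_t\ge0$, $\Lambda=2\sqrt{\kappa_3}$, and $0<r\le1$.\\
{\rm (a)} For $x\in\XX$, we have $\mu^*(\BB(x,\Lambda r))\ge cr^q$ and $K_{2r^2}(x,x)\ge cr^{-q}$.\\
{\rm (b)} Let $f\in\D$ be continuous, and define
$$
e_r(x)^2=\int_\XX K_{r^2}(x,y)(\Delta f)^2d\mu^*(y),\qquad a_r(x)^2=r^{-q}\int_{\BB(x,\Lambda r)}e_r^2\,d\mu^*.
$$
Then $\|e_r\|_2^2\le2r^2\E(f)$. With $r_k=2^{-k}r$, every connected set $\sigma\subset\XX$ of diameter at most $r$ satisfies
\begin{equation}\label{osc}
\osc_\sigma f\le c\sum_{k=0}^\infty\sup_\sigma a_{r_k}.
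\end{equation}
\end{lemma}

\begin{proof}
By \eqref{moments}, the probability measure $K_{r^2}(x,y)d\mu^*(y)$ gives mass at least $3/4$ to $\BB(x,\Lambda r)$.
Part (a) follows from \eqref{gauss}, and from the Schwarz inequality applied to $K_{2r^2}(x,x)=\|K_{r^2}(x,\circ)\|_2^2$.

Next, $\|e_r\|_2^2=2r^2\E_{r^2}(f)\le2r^2\E(f)$.
By Chebyshev's inequality, the same probability measure gives mass at least $1/2$ to
$$
Z_r(x)=\{y\in\BB(x,\Lambda r):|f(y)-f(x)|\le2e_r(x)\}.
$$
Therefore, $\mu^*(Z_r(x))\ge r^q/(2\kappa_1)$.

We fix $x\in\sigma$ and an integer $n$, and set $y_{n+1}=x$.
For $k=n,\cdots,0$, we choose $y_k\in Z_{r_{k+1}}(y_{k+1})$ at which $e_{r_k}^2$ does not exceed its mean over this set.
By induction, the set lies in $\BB(x,\Lambda r_k)$, so that $e_{r_k}(y_k)\le ca_{r_k}(x)$.
Every $y\in Z_r(y_0)$ then lies in $\BB(x,2\Lambda r)$ and satisfies
$$
|f(y)-f(x)|\le2e_{r_{n+1}}(x)+c_1\sum_{k=0}^na_{r_k}(x).
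$$
Since $f$ is continuous, $e_{r_{n+1}}(x)\to0$ as $n\to\infty$.
Hence, if $S>c_1\sum_k\sup_\sigma a_{r_k}$, then for every $x\in\sigma$,
$$
\mu^*\left(\{y\in\BB(x,2\Lambda r):|f(y)-f(x)|<S\}\right)\ge r^q/(2\kappa_1).
$$
Now, $f(\sigma)$ is an interval.
If its length exceeds $2NS$, then it contains $N+1$ values at mutual distance at least $2S$.
The corresponding sets above are disjoint, and lie in a ball of radius $(2\Lambda+1)r$.
The ball measure condition gives $N\le c$, and \eqref{osc} follows.
\end{proof}

\section{The chain rule at the critical exponent}\label{sec:chain}

In this section, $P_t$ is a signed diffusion. Our goal is the following statement.

\begin{prop}\label{prop:modulus}
If $f$ has bounded support and is H\"older continuous with exponent $1/2$, then $\E(|f|\phi_0)\le\E(f\phi_0)$.
\end{prop}

We write $[h]=\sup|\Delta h|/\rho^{1/2}$, and may assume that $[f]\le1$ and $\E(f\phi_0)<\infty$.
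We fix an open ball $U$ containing all points within distance $1$ of the support of $f$.
The constants in this section may depend on $U$.
Let
$$
d\nu=\phi_0d\mu^*,\qquad dJ_t(x,y)=\frac1{2t}K_t(x,y)d\nu(x)d\nu(y).
$$
For bounded functions $g,h$ which are constant outside $U$, we define
$$
Q_t(g,h)=\iint\Delta g\,\Delta h\,dJ_t.
$$
Subtracting a constant from $h$ does not change $Q_t(h)$.
If $h$ vanishes outside $U$, the identity in \eqref{moments} shows that $Q_t(h)=\E_t(h\phi_0)$.
Hence, although $J_t$ is a signed measure,
\begin{equation}\label{Qpos}
0\le Q_t(h)\uparrow Q(h)\qquad\text{as } t\downarrow0,
\end{equation}
where $Q(h)=\E(h\phi_0)$ for $h$ vanishing outside $U$.
By polarization, $Q_t(g,h)\to Q(g,h)$ when $Q(g)$ and $Q(h)$ are finite.

In view of \eqref{moments},
\begin{equation}\label{Jmom}
\iint_{\{x\in U\text{ or }y\in U\}}\rho^a\,d|J_t|\le ct^{a/2-1},\qquad 0\le a\le4.
\end{equation}
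We call a function on $\XX\times\XX$ \textbf{negligible} if it is $\O(\rho^{5/2})$, and vanishes when $x,y\notin U$.
Its integral against $|J_t|$ tends to $0$ with $t$.

Let $\A$ be the space of bounded functions $h$, constant outside $U$, for which $[h]$ and $Q(h)$ are finite.
By \eqref{Jmom}, it contains each Lipschitz function $g$ which is constant outside $U$, and $Q(g)\le c\operatorname{Lip}(g)^2$.

We will use an elementary identity.
Let $F$ be smooth on a compact interval $I$, and $a,b\in I$.
Let $m_F(a,b)$ be the mean of $(F')^2$, and $V_F(a,b)$ be the variance of $F'$, for the uniform distribution between $a$ and $b$. Then
\begin{equation}\label{variance}
(F(a)-F(b))^2=(a-b)^2\left(m_F(a,b)-V_F(a,b)\right),
\end{equation}
and
\begin{equation}\label{varest}
0\le V_F(a,b)\le\tfrac1{12}(a-b)^2\max_I|F''|^2,\qquad V_F(a,b)=\tfrac1{12}F''(a)^2(a-b)^2+\O(|a-b|^3).
\end{equation}

\begin{lemma}\label{lem:algebra}
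Let $h\in\A$ take its values in a compact interval $I$, and $F$ be smooth on $I$. Then $F(h)\in\A$, and
\begin{equation}\label{compose}
Q(F(h))\le4\max_I|F'|^2\,Q(h)+c\max_I|F''|^2\,[h]^4.
\end{equation}
In particular, $\A$ is an algebra.
\end{lemma}

\begin{proof}
We may assume that $a=2\max_I|F'|>0$.
We choose $\Theta$ with $\Theta'=(a^2-(F')^2)^{1/2}$, so that $|\Theta''|\le|F''|$.
By \eqref{variance} and \eqref{varest},
$$
\left|(\Delta F(h))^2+(\Delta\Theta(h))^2-a^2(\Delta h)^2\right|\le\tfrac16\max_I|F''|^2[h]^4\rho^2.
$$
We integrate, using \eqref{Jmom}, drop $Q_t(\Theta(h))\ge0$, and let $t\downarrow0$.
The last statement follows from the identity $4gh=(g+h)^2-(g-h)^2$.
\end{proof}

We now return to the function $f$. The functions
$$
\theta_t(x)=\frac1{24t}\int_\XX K_t(x,y)(\Delta f)^4d\nu(y)
$$
are uniformly bounded, because $(\Delta f)^4\le\rho^2$.
We choose $t_n\downarrow0$ so that $\theta_{t_n}$ converges weakly in $L^2(\nu|_U)$ to a bounded function $\theta$.
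If $x\notin U$ and $\Delta f\ne0$, then $\rho\ge1$. So, $\one_{\XX\setminus U}(x)(\Delta f)^4$ is negligible.
Consequently, for every bounded Borel function $h$,
\begin{equation}\label{defect}
\lim_{n\to\infty}\frac1{12}\iint h(x)(\Delta f)^4dJ_{t_n}=\int_Uh\theta\,d\nu.
\end{equation}
If $f$ had a H\"older exponent greater than $1/2$, we would have $\theta=0$ at once.
The following lemma is the main step at the endpoint.

\begin{lemma}\label{lem:sign}
We have $\theta\ge0$ almost everywhere on $U$.
\end{lemma}

\begin{proof}
We apply \eqref{Qpos} to an exponential of the difference between $f$ and a Lipschitz approximation to $f$.
We fix $M>0$, and a Lipschitz function $\chi$ which is constant outside $U$.
In this proof, $C$ denotes constants which may depend on $f$, $M$, and $\chi$, but not on the small parameter $\epsilon>0$.

The function
$$
f_\epsilon(x)=\inf_{y\in\XX}\left(f(y)+\rho(x,y)/\epsilon\right)
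$$
has Lipschitz constant at most $1/\epsilon$, and
$$
0\le f-f_\epsilon\le\sup_{d\ge0}(\sqrt d-d/\epsilon)=\epsilon/4.
$$
It vanishes outside $U$ when $\epsilon\sup|f|\le1$. We define
$$
g=f_\epsilon-\epsilon\chi,\qquad v=f-g,\qquad p=v/\epsilon,\qquad u=\epsilon^2e^{2Mp}.
$$
For small $\epsilon$, we then have
\begin{equation}\label{pbounds}
\operatorname{Lip}(g)\le2/\epsilon,\qquad \chi\le p\le\chi+1/4.
\end{equation}

We show first that
\begin{equation}\label{weaknull}
Q(f,u)\to0,\qquad Q(f^2,u)\to0,\qquad Q(f,fu)\to0\qquad\text{as }\epsilon\to0.
\end{equation}
Since $|\Delta v|\le\min(C\epsilon,\rho^{1/2}+2\rho/\epsilon)$, we have $[v]\le C$.
Also, $Q(v)\le2Q(f)+2Q(g)\le C\epsilon^{-2}$.
On the interval $|z|\le C\epsilon$, the first and second derivatives of $\epsilon^2e^{2Mz/\epsilon}$ are bounded by $C\epsilon$ and $C$, respectively.
Therefore, $[u]\le C$, and \eqref{compose} gives $Q(u)\le C$.
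Applying \eqref{compose} to $(f\pm u)^2$, we obtain $Q(fu)\le C$ as well.
Both $u$ and $fu$ tend to $0$ uniformly.
After we subtract their values outside $U$ and multiply by $\phi_0$, they are bounded in $\D$ and tend to $0$ in $L^2(\mu^*)$.
Hence, they tend to $0$ weakly in $\D$.
Since $f$ and $f^2$ are fixed elements of $\A$, this proves \eqref{weaknull}.

Next, we keep $\epsilon$ fixed, and write $\equiv$ for equality up to a negligible function.
Let $F(z)=M^{-1}\epsilon^2e^{Mz/\epsilon}$. Then
$$
F'(v)^2=u,\qquad F''(v)^2=M^2e^{2Mp},\qquad ((F')^2)''(v)=4M^2e^{2Mp}.
$$
Let $m=m_F(v(x),v(y))$. An explicit integration and the error formula for the trapezoidal rule give, respectively,
$$
m\,\Delta v=\frac{\epsilon}{2M}\Delta u,\qquad m=\bar u-\frac{4M^2}{12}e^{2Mp(x)}(\Delta v)^2+\O(|\Delta v|^3).
$$
We have $\Delta f=\O(\rho^{1/2})$, $\Delta v=\O(\rho^{1/2})$, and $\Delta f-\Delta v=\Delta g=\O(\rho)$.
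Hence,
$$
(\Delta v)^4\equiv(\Delta f)^2(\Delta v)^2\equiv(\Delta f)^4.
$$
Using \eqref{variance}, \eqref{varest}, and the identity $(\Delta v)^2=2\Delta f\Delta v-(\Delta f)^2+(\Delta g)^2$, we deduce that
\begin{equation}\label{expansion}
\begin{aligned}
(\Delta F(v))^2&\equiv m(\Delta v)^2-\frac{M^2}{12}e^{2Mp(x)}(\Delta f)^4\\
&\equiv\frac\epsilon M\Delta f\Delta u-\bar u(\Delta f)^2+m(\Delta g)^2+\frac{3M^2}{12}e^{2Mp(x)}(\Delta f)^4.
\end{aligned}
\end{equation}
For the second term, we have the exact formula
$$
\bar u(\Delta f)^2=\Delta f\,\Delta(fu)-\tfrac12\Delta(f^2)\,\Delta u.
$$
The third term vanishes unless $x\in U$ or $y\in U$, and $m$ differs from each of $u(x)$, $u(y)$ by $\O(\rho^{1/2})$.
By \eqref{pbounds}, this term is at most
$$
4\rho^2\left(\one_U(x)e^{2Mp(x)}+\one_U(y)e^{2Mp(y)}\right)
$$
plus a negligible function. So, \eqref{moments} implies that
$$
\limsup_{t\to0}\iint m(\Delta g)^2d|J_t|\le c_0\int_Ue^{2Mp}d\nu,
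$$
where $c_0$ is independent of $M$, $\chi$, and $\epsilon$.
We integrate \eqref{expansion} against $J_{t_n}$, and use \eqref{Qpos} and \eqref{defect} to obtain
$$
0\le\frac\epsilon MQ(f,u)-Q(f,fu)+\frac12Q(f^2,u)+\int_Ue^{2Mp}(c_0+3M^2\theta)d\nu.
$$

Finally, we write $h=c_0+3M^2\theta$, and let $\epsilon\to0$. In view of \eqref{weaknull} and \eqref{pbounds},
$$
\int_Ue^{2M\chi}\left(e^{M/2}h_+-h_-\right)d\nu\ge0.
$$
Here we may take $e^{2M\chi}=\psi+\tau$, where $\tau>0$, and $\psi\ge0$ is any Lipschitz function vanishing outside $U$.
Letting $\tau\to0$, we conclude that $e^{M/2}h_+-h_-\ge0$, and hence $h\ge0$, almost everywhere on $U$.
Thus, $\theta\ge-c_0/(3M^2)$ for every $M>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modulus}]
Let $\tau>0$ and $F(z)=\sqrt{\tau^2+z^2}-\tau$.
Since $|F'|<1$, there is a smooth function $\Theta$ with $(F')^2+(\Theta')^2=1$.
By \eqref{variance}, \eqref{varest}, \eqref{defect}, and Lemma~\ref{lem:sign},
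$$
Q(F(f))+Q(\Theta(f))=Q(f)-\int_U\left(F''(f)^2+\Theta''(f)^2\right)\theta\,d\nu\le Q(f).
$$
Hence, $\E(F(f)\phi_0)\le\E(f\phi_0)$. We let $\tau\to0$, and use the lower semi-continuity of $\E$.
\end{proof}

\section{A self-similar network}\label{sec:network}

Throughout this section, we fix $\beta\in(0,1/2)$, and set $s=2^{-1/\beta}$. Thus,
$$
s^\beta=1/2,\qquad 4s<1.
$$
The construction replaces the vertex of Example~\ref{ex:star} by four vertices of the same kind, joined by wires, and repeats this indefinitely.
It rests on the identity
\begin{equation}\label{second}
v_{-2}-2v_0+v_2=(v_{-2}-2v_{-1}+v_0)+2(v_{-1}-2v_0+v_1)+(v_0-2v_1+v_2),
\end{equation}
which expresses a second difference as a sum of four second differences with half the step.

\subsection{The space}

Let $B$ be the closed unit ball of $\RR^3$, and $p_{-1},p_0,p_1$ be distinct points on its boundary.
Let $S_i(x)=sx+z_i$, $1\le i\le4$, where the $z_i$ are the points $(\pm1/2,0,0)$ and $(0,\pm1/2,0)$.
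The balls $S_iB$ are disjoint, and lie in the interior of $B$.
With $(d_1,d_2,d_3,d_4)=(-1,0,0,1)$, we assign the \textbf{level} $j$ to $p_j$, and the level $(d_i+j)/2$ to $S_ip_j$.
These fifteen points fall into five groups:
$$
\begin{array}{r|l}
\text{level}&\text{points}\\ \hline
-1& p_{-1},\ S_1p_{-1}\\
-1/2& S_1p_0,\ S_2p_{-1},\ S_3p_{-1}\\
0& p_0,\ S_1p_1,\ S_2p_0,\ S_3p_0,\ S_4p_{-1}\\
1/2& S_2p_1,\ S_3p_1,\ S_4p_0\\
1& p_1,\ S_4p_1
\end{array}
$$
For each level, we choose a connected finite union of line segments which contains the points of that level, and otherwise lies in the open region $\operatorname{int}B\setminus\bigcup_iS_iB$.
This region is connected, and finitely many segments cannot disconnect it.
So, we may choose the five sets to be pairwise disjoint. Let $W$ be their union.

We define
$$
X^{(0)}=B,\qquad X^{(n+1)}=W\cup\bigcup_{i=1}^4S_iX^{(n)},\qquad \XX=\bigcap_{n\ge0}X^{(n)},
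$$
and let $\rho$ be the Euclidean distance.
For a word $\omega=i_1\cdots i_n$ of length $|\omega|=n\ge0$, we write $S_\omega=S_{i_1}\cdots S_{i_n}$.
We call $X_\omega=S_\omega\XX=\XX\cap S_\omega B$ a \textbf{cell}, and the components of $S_\omega W$ \textbf{wires}.
The set $\XX$ consists of the wires, which are dense in it, and of a Cantor set which is covered for each $n$ by $4^n$ balls of radius $s^n$.
Since $4s<1$, the Cantor set has length $0$, and $\XX$ has finite length.
Let $\mu^*$ be the length measure on $\XX$, normalized to be a probability measure. Then $\mu^*(X_\omega)=s^{|\omega|}$.

Let $\Gamma=W\cup\bigcup_iS_iW$. This is a finite union of segments.

\begin{lemma}\label{lem:geometry}
{\rm (a)} Let $Y\subset\XX$ have at least two points, and $X_\omega$ be the smallest cell containing $Y$.
Then either $\diam Y\ge cs^{|\omega|}$, or $Y$ lies in one component of $S_\omega\Gamma$.\\
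{\rm (b)} The set $\XX$ is compact and quasiconvex. It satisfies the ball measure condition with $q=1$, and $\mu^*(\BB(x,r))\ge cr$ for $r\le1$.
\end{lemma}

\begin{proof}
In (a), we may assume by scaling that $\omega$ is empty.
A point of $\XX\setminus\Gamma$ lies in some $S_iS_jB$, which is a compact subset of the interior of $S_iB$.
If $Y$ contained such a point and had a small enough diameter, it would lie in $X_i$.
So, if $\diam Y$ is small, then $Y$ lies in $\Gamma$, and hence in one of its finitely many components.

The wire of level $0$ meets all four sets $S_iX^{(n)}$, and each other wire of $W$ meets at least one.
By induction, the decreasing compact sets $X^{(n)}$ are connected, and so is $\XX$.
A continuum of finite length is arcwise connected. Hence, any two points of $X_\omega$ are joined by an arc of length at most $cs^{|\omega|}$.
Since the components of $\Gamma$ are quasiconvex, (a) shows that $\XX$ is quasiconvex.
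It shows also that $\mu^*(Y)\le c\diam Y$ for Borel sets $Y$.
The lower bound follows from connectedness.
Spheres have measure $0$, since they meet each segment in at most two points.
\end{proof}

There is a unique continuous function $w:\XX\to[-1,1]$ which is equal on each wire of $W$ to the level of that wire, and satisfies
\begin{equation}\label{wdef}
w(S_ix)=(d_i+w(x))/2,\qquad x\in\XX,\ 1\le i\le4.
\end{equation}
Indeed, these rules define a contraction on the set of continuous functions $w:\XX\to[-1,1]$ with $w(p_j)=j$.
The function $w$ is constant on every wire, and $w\circ S_\omega-2^{-|\omega|}w$ is constant.
In particular, the extreme values of $w$ on $X_\omega$ are attained at $S_\omega p_{\pm1}$.

\subsection{The energy}

Let $\mathcal H$ be the space of continuous functions $u$ on $\XX$ which are absolutely continuous on each segment of each wire, and whose derivative $u'$ along these segments belongs to $L^2(\mu^*)$.
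For $u\in\mathcal H$, we define
$$
\E(u)=\int_\XX(u')^2d\mu^*,\qquad I_\omega(u)=\int_{X_\omega}|u'|d\mu^*,\qquad D_\omega u=u(S_\omega p_{-1})-2u(S_\omega p_0)+u(S_\omega p_1).
$$
The Schwarz inequality gives $I_\omega(u)\le s^{|\omega|/2}\E(u)^{1/2}$.
The domain of our form is defined by a limiting version of \eqref{vertex}:
\begin{equation}\label{domain}
\D=\Big\{u\in\mathcal H:\lim_{n\to\infty}\sum_{|\omega|=n}|D_\omega u|=0\Big\}.
\end{equation}

\begin{lemma}\label{lem:domain}
{\rm (a)} There is a constant $c_0$ such that $u\in\mathcal H$ belongs to $\D$ if and only if $|D_\omega u|\le c_0I_\omega(u)$ for all $\omega$.\\
{\rm (b)} If $u\in\D$ and $g$ is Lipschitz, then $gu\in\D$.\\
{\rm (c)} The functions $1$ and $w$ belong to $\D$ and have energy $0$, but $w^2\notin\D$.
\end{lemma}

\begin{proof}
The expression $D_\omega u-\sum_iD_{\omega i}u$ is a linear combination of fifteen values of $u$ on $S_\omega W$.
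By \eqref{second} and the table of levels, it vanishes if $u$ is constant on each of these five wires.
Therefore,
$$
\Big|D_\omega u-\sum_{i=1}^4D_{\omega i}u\Big|\le c_0\int_{S_\omega W}|u'|d\mu^*.
$$
By iteration, $|D_\omega u|\le c_0I_\omega(u)+\sum_{|\eta|=n}|D_{\omega\eta}u|$ for every $n$.
This proves the necessity in (a).
Conversely, the condition in (a) implies that $\sum_{|\omega|=n}|D_\omega u|\le c_0(4s)^{n/2}\E(u)^{1/2}\to0$.

Part (b) follows from the estimate
$$
\sum_{|\omega|=n}|D_\omega(gu)|\le\|g\|_\infty\sum_{|\omega|=n}|D_\omega u|+c(4s)^n\operatorname{Lip}(g)\|u\|_\infty.
$$
If $|\omega|=n$, the values of $w$ at the points $S_\omega p_j$ form an arithmetic progression with step $2^{-n}$.
Hence, $D_\omega w=0$, while $D_\omega(w^2)=2\cdot4^{-n}$. For $w^2$, the sum in \eqref{domain} is thus equal to $2$ for all $n$. This proves (c).
\end{proof}

\begin{prop}\label{prop:sobolev}
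Let $u\in\D$, $0<r\le1$, and $N^2=r^{-1}\|u\|_2^2+r\E(u)$. Then
\begin{equation}\label{sobolev}
\|u\|_\infty\le cN,\qquad |u(x)-u(y)|\le c\,(\rho(x,y)/r)^\beta N,\quad x,y\in\XX.
\end{equation}
\end{prop}

\begin{proof}
Let $u_\omega$ be the function of the form $a+bw$ which agrees with $u$ at $S_\omega p_{\pm1}$. We claim that
\begin{equation}\label{korn}
\sup_{X_\omega}|u-u_\omega|\le cs^{|\omega|/2}\E(u)^{1/2}.
\end{equation}
The function $u-u_\omega$ has the same derivative and the same second differences $D_\eta$ as $u$.
Let $v_{-2},\cdots,v_2$ be values of $u-u_\omega$ on the five wires of $S_\omega W$, in the order of their levels, chosen so that $v_{\pm2}=0$.
The oscillation of $u-u_\omega$ on each of these wires is at most $cI_\omega(u)$.
Lemma~\ref{lem:domain}(a), applied to the words $\omega1$, $\omega2$, $\omega4$, therefore shows that
$$
|v_{l-1}-2v_l+v_{l+1}|\le cI_\omega(u),\qquad l=-1,0,1.
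$$
Since $v_{\pm2}=0$, it follows that $|v_l|\le cI_\omega(u)$ for all $l$, and hence $|u-u_\omega|\le cI_\omega(u)$ on $S_\omega W$.
In particular, this holds at the points $S_{\omega i}p_{\pm1}$, where $u=u_{\omega i}$, and where $w$ attains its extreme values on $X_{\omega i}$.
So, $|u_{\omega i}-u_\omega|\le cI_\omega(u)$ on $X_{\omega i}$.
Adding these estimates along a chain of nested cells, we obtain
$$
|u-u_\omega|\le c\sum_{k\ge|\omega|}s^{k/2}\E(u)^{1/2}
$$
on every wire in $X_\omega$. The claim \eqref{korn} follows by continuity.

We choose $m$ so that $sr\le s^m<r$.
The $L^2$ and $L^\infty$ norms are equivalent on the span of $1$ and $w$, and this span is invariant under composition with $S_\omega$.
Hence, if $|\omega|=m$, then \eqref{korn} gives
$$
\sup_{X_\omega}u_\omega^2\le cs^{-m}\int_{X_\omega}u_\omega^2d\mu^*\le c\left(s^{-m}\|u\|_2^2+s^m\E(u)\right)\le cN^2,
$$
and so $|u|\le cN$ on $X_\omega$.
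A point which lies in no such cell lies on a segment of length $cs^m$ in a wire. There, $|u|\le cN$ by the Sobolev inequality on an interval.
This proves the first estimate in \eqref{sobolev}.

For the second, let $X_\omega$ be the smallest cell containing $x\ne y$, and $n=|\omega|$. We may assume that $\rho(x,y)\le r$.
If $x,y$ lie in one component of $S_\omega\Gamma$, we integrate $u'$ along a path in this component to obtain
$$
|u(x)-u(y)|\le c\rho(x,y)^{1/2}\E(u)^{1/2}\le c(\rho(x,y)/r)^{1/2}N,
$$
which suffices.
Otherwise, $\rho(x,y)\ge cs^n$ by Lemma~\ref{lem:geometry}(a).
If $n<m$, the first estimate suffices.
If $n\ge m$, let $\omega_k$ be the initial segment of $\omega$ of length $k$, and $o_k$ be the oscillation of $u_{\omega_k}$ on $X_{\omega_k}$.
The oscillation of $w$ is halved when we pass from a cell to a cell of the next generation. So, \eqref{korn} gives
$$
o_m\le cN,\qquad o_{k+1}\le o_k/2+cs^{(k-m)/2}N,\quad m\le k<n.
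$$
Since $s^{1/2}<1/2$, we conclude that $o_n\le c2^{m-n}N$. Using \eqref{korn} once more,
$$
|u(x)-u(y)|\le c2^{m-n}N=c(s^n/s^m)^\beta N\le c(\rho(x,y)/r)^\beta N. \qedhere
$$
\end{proof}

\subsection{The heat kernel}

By Proposition~\ref{prop:sobolev}, a Cauchy sequence in $\D$ converges uniformly.
Its limit lies in $\mathcal H$, and satisfies the condition in Lemma~\ref{lem:domain}(a).
Thus, $(\E,\D)$ is a closed form.
Its domain contains all Lipschitz functions, and is compactly embedded in $C(\XX)$ by \eqref{sobolev}.
Let $L$ be the associated self-adjoint operator.
Then $L^2(\mu^*)$ has an orthonormal basis of eigenfunctions $\phi_k\in\D$, with eigenvalues $\lambda_k^2\uparrow\infty$, where $\lambda_0=0$ and $\phi_0\equiv1$.
Their span is dense in $\D$, and hence in $C(\XX)$.

\begin{prop}\label{prop:network}
The tuple $(\XX,\rho,\mu^*,\{\lambda_k\},\{\phi_k\})$ is a data space with exponent $1$. Further,
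\begin{equation}\label{holderkernel}
|K_t(x,y)-K_t(x',y)|\le c\left(\rho(x,x')/\sqrt t\right)^\beta t^{-1/2},\qquad 0<t\le1,
\end{equation}
and $K_t$ takes negative values for every $t>0$.
\end{prop}

\begin{proof}
Let $0<t\le1$, $\|v\|_2=1$, and $u=P_tv$. By the spectral theorem, $\|u\|_2\le1$ and $\E(u)\le1/t$.
So, \eqref{sobolev} with $r=\sqrt t$ gives $\|u\|_\infty\le ct^{-1/4}$. By duality,
\begin{equation}\label{diag}
K_{2t}(x,x)=\|K_t(x,\circ)\|_2^2\le ct^{-1/2}.
\end{equation}
Hence, $\E(K_t(\circ,y))\le t^{-1}K_t(y,y)\le ct^{-3/2}$, and \eqref{sobolev} yields \eqref{holderkernel}.

Next, let $d\ge\sqrt t$, and suppose that $v$ vanishes on $\BB(x,d)$.
Let $h=\exp(a(d-\rho(x,\circ))_+)$, where $a=d/(4t)$, and $u_\tau=P_\tau v$.
Since $h^2u_\tau\in\D$ by Lemma~\ref{lem:domain}(b),
$$
\frac d{d\tau}\|hu_\tau\|_2^2=-2\E(u_\tau,h^2u_\tau)=-2\E(hu_\tau)+2\|h'u_\tau\|_2^2\le2a^2\|hu_\tau\|_2^2.
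$$
As $hv=v$, this implies that $\|hu\|_2\le\exp(a^2t)$.
With $\zeta=(1-2\rho(x,\circ)/d)_+$, we obtain
$$
\|\zeta u\|_2\le\exp(a^2t-ad/2)=\exp(-d^2/(16t)),\qquad \E(\zeta u)\le2\E(u)+8d^{-2}\le c/t.
$$
We apply \eqref{sobolev} to $\zeta u$, with $r=\sqrt t\exp(-d^2/(16t))$, to get $u(x)^2\le ct^{-1/2}\exp(-d^2/(16t))$. By duality,
\begin{equation}\label{tail}
\int_{\XX\setminus\BB(x,d)}K_t(x,z)^2d\mu^*(z)\le ct^{-1/2}\exp(-d^2/(16t)).
\end{equation}
In view of \eqref{diag}, this holds also for $0\le d<\sqrt t$.
Now, $K_{2t}(x,y)=\int K_t(x,z)K_t(y,z)d\mu^*(z)$.
If $x\ne y$, each $z$ is at a distance greater than $\rho(x,y)/3$ from $x$ or from $y$.
So, the Schwarz inequality, \eqref{diag}, and \eqref{tail} lead to \eqref{gauss} with $q=1$.
The other conditions in Definition~\ref{def:data} follow from Lemma~\ref{lem:geometry}.

Finally, suppose that $K_t\ge0$ for some $t>0$.
Since $\E(1)=\E(w)=0$, we have $P_t1=1$ and $P_tw=w$.
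Jensen's inequality gives $P_t(w^2)\ge w^2$.
Both sides have the same integral, so that $P_t(w^2)=w^2$.
Therefore, $w^2$ lies in the null space of $L$, and hence in $\D$. This contradicts Lemma~\ref{lem:domain}(c).
\end{proof}

\begin{rem}
The eigenvalue $0$ of $L$ is double, but this is not essential.
We may join $p_{-1}$ to $p_1$ by one more wire outside $B$, and extend $w$ linearly along it.
The estimates above remain valid, and \eqref{korn} shows that now only the constants have energy $0$.
If the new kernel were non-negative for all small $t$, then $\E_t(w^2)\le4\E_t(w)$ would imply that $w^2\in\D$.
So, it still takes negative values for arbitrarily small $t$. \qed
\end{rem}

\section{Proofs of the results in Section~\ref{sec:main}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:positive}]
Let $u\in\D\cap C^{1/2}_\loc$, and $\zeta_R$ be as in Lemma~\ref{lem:cutoff}.
Proposition~\ref{prop:modulus} applies to $f=\zeta_Ru/\phi_0$, and gives
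$$
\E(\zeta_R|u|)\le\E(\zeta_Ru)\le\E(u)+cR^{-2}\|u\|_2^2.
$$
We let $R\to\infty$ and use lower semi-continuity to obtain $\E(|u|)\le\E(u)$.
By density and lower semi-continuity, this holds for all $u\in\D$.
Part (a) now follows from Proposition~\ref{prop:quoted}(a).

In a data space, $\Pi_\infty$ is dense in $\D$.
So, by Lemma~\ref{lem:basic} and the argument above, each $P_t$ preserves positivity.
Since $K_t$ is continuous and $\mu^*$ has full support, $K_t\ge0$ everywhere.
The measures $\phi_0(x)^{-1}K_t(x,y)\phi_0(y)d\mu^*(y)$ form a semigroup of probability kernels, reversible with respect to $\phi_0^2d\mu^*$.
By \eqref{moments}, the corresponding stationary process $Y_t$ satisfies $\mathbb E\,\rho(Y_0,Y_t)^4\le\kappa_3t^2$ for $t\le1$.
It has a continuous version by Kolmogorov's criterion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:negative}]
We choose $\beta\in(\alpha,1/2)$.
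For $q=1$, we take the space in Proposition~\ref{prop:network}.
For $q>1$, we take its product with $[0,1]^{q-1}$, equipped with the Lebesgue measure and the Neumann eigenfunctions.
The heat kernel of the product is the product of the heat kernels.
The Neumann kernel on $[0,1]$ is positive, satisfies \eqref{gauss} with exponent $1$, and has Lipschitz constant at most $c/t$.
Hence, we obtain a quasiconvex data space with exponent $q$, in which balls of radius $r\le1$ have measure comparable to $r^q$, and (b) holds.

The eigenfunctions are H\"older continuous with exponent $\beta$ by \eqref{sobolev}.
If $\rho(x,x')\le\sqrt t\le1$, then \eqref{holderkernel} and \eqref{gauss} show that $|K_t(x,y)-K_t(x',y)|$ is bounded by each of
$$
c\left(\rho(x,x')/\sqrt t\right)^\beta t^{-q/2},\qquad ct^{-q/2}\exp(-c_1\rho(x,y)^2/t).
$$
The geometric mean of these bounds, with weights $\alpha/\beta$ and $1-\alpha/\beta$, gives \eqref{kp}.
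\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kp}]
For $\alpha<1/2$, Theorem~\ref{th:negative} provides a counterexample.
Let $\alpha\ge1/2$.
Summing over dyadic annuli and using the doubling property, we obtain \eqref{moments} with $\phi_0\equiv1$.
By \eqref{kp} and the Schwarz inequality, $P_tv\in C^{1/2}_\loc$ for $v\in L^2(\mu^*)$ and $0<t\le1$.
These functions are dense in $\D$, and $K_t$ is continuous. So, Theorem~\ref{th:positive}(a) shows that $K_t\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:aronson}]
Let $f\in\Pi_\infty$ and $0<r\le1$. With the notation of Lemma~\ref{lem:osc}, let
$$
b_k(x)^2=r_k^{-q}\int_{\BB(x,(\Lambda+1)r_k)}e_{r_k}^2d\mu^*.
$$
By Fubini's theorem, $\|b_k\|_2^2\le cr_k^2\E(f)$.
Also, $a_{r_k}(x)\le b_k(x')$ if $\rho(x,x')\le r_k$.
So, for any geodesic $\gamma:[0,r]\to\XX$ with unit speed, \eqref{osc} gives
$$
|f(\gamma(r))-f(\gamma(0))|\le c\sum_{k=0}^\infty\left(\frac1{r_k}\int_0^rb_k(\gamma(\tau))^2d\tau\right)^{1/2}.
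$$
We take $L^2$ norms with respect to the initial vector of $\gamma$ in the unit tangent bundle.
Since the geodesic flow preserves the Liouville measure, the $k$-th term has norm at most $cr2^{-k/2}\E(f)^{1/2}$.
Thus, the quotients $(f(\gamma(r))-f(\gamma(0)))/r$ have norm at most $c\E(f)^{1/2}$.
We pair them with the function $(x,\xi)\mapsto V(x)\cdot\xi$, where $V$ is a smooth vector field, and let $r\to0$.
The derivative of this function along the flow is $\nabla_\xi V\cdot\xi$, whose mean over $\xi$ is $(\dv V)/\dim\XX$. We obtain
$$
\Big|\int_\XX f\dv V\,d\mu^*\Big|\le c\E(f)^{1/2}\|V\|_2.
$$
Since $\Pi_\infty$ is dense in $\D$, it follows that $\D\subset H^1(\XX)$, and
\begin{equation}\label{coercive}
\|\nabla u\|_2^2\le c\E(u),\qquad u\in\D.
\end{equation}

Next, let $r_0$ be less than the injectivity radius, and
$$
A_t(x)=\frac1{2t}\int_{\BB(x,r_0)}K_t(x,y)\,\exp_x^{-1}y\otimes\exp_x^{-1}y\,d\mu^*(y).
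$$
These fields are uniformly bounded by \eqref{moments}. Let $A$ be a weak-star limit along a sequence $t\to0$.
For smooth $u$, Taylor's formula and \eqref{moments} with $a=3$ give
$$
\E_t(u)=\frac1{2t}\iint K_t(x,y)(\Delta u)^2d\mu^*(x)d\mu^*(y)=\int_\XX A_t\nabla u\cdot\nabla u\,d\mu^*+\O(\sqrt t).
$$
So, \eqref{divform} holds for smooth $u$.
As $\E$ is closed, we conclude that $\D=H^1(\XX)$, and that \eqref{divform} holds on all of $\D$.
Finally, we add the inequalities \eqref{coercive} for $\psi\cos(nh)$ and $\psi\sin(nh)$, where $\psi,h$ are smooth, divide by $n^2$, and let $n\to\infty$.
This yields $\int\psi^2|\nabla h|^2d\mu^*\le c\int\psi^2A\nabla h\cdot\nabla h\,d\mu^*$ for all such $\psi,h$.
Hence, $A\ge c_1I$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose first that $q<2$ and $K_t\ge0$.
In Lemma~\ref{lem:osc}, we have $a_{r_k}^2\le2r_k^{2-q}\E(f)$.
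We use \eqref{osc} with a curve of length at most $c\rho(x,y)$ joining $x$ and $y$, subdivided into boundedly many pieces if its length exceeds $1$.
This shows that for continuous $f\in\D$,
\begin{equation}\label{morrey}
|f(x)-f(y)|\le c\rho(x,y)^{1-q/2}\E(f)^{1/2}.
\end{equation}
Together with Theorem~\ref{th:positive}, this proves (b).
Since $\E(K_t(x,\circ))\le t^{-1}K_t(x,x)$, it shows also that, with $a=1-q/2$,
\begin{equation}\label{neardiag}
|K_t(x,y)-K_t(x,x)|\le c\left(\rho(x,y)/\sqrt t\right)^at^{-q/2},\qquad 0<t\le1.
\end{equation}

Suppose next that $B_n\le cn$. Then $K_t\ge0$ by Theorem~\ref{th:positive}.
We split \eqref{heat} into the block $\lambda_k\sqrt t<1$ and the blocks $2^{j-1}\le\lambda_k\sqrt t<2^j$, $j\ge1$.
By \eqref{christoffel}, the $j$-th block has Lipschitz constant at most $c(2^j/\sqrt t)^{q+1}\exp(-4^{j-1})$ in $y$.
So, \eqref{neardiag} holds with $a=1$.

In either case, \eqref{neardiag} and Lemma~\ref{lem:osc}(a) yield $c_0\le1$ such that $K_t(x,y)\ge ct^{-q/2}$ whenever $\rho(x,y)\le3c_0\sqrt t$.
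We finish with the usual chaining argument.
Given $x,y$, quasiconvexity provides an integer $n\le c(1+\rho(x,y)^2/t)$ and points $x=x_0,\cdots,x_n=y$ with $\rho(x_{i-1},x_i)\le c_0\sqrt{t/n}$.
We write $K_t$ as the $n$-fold composition of $K_{t/n}\ge0$, and restrict the $i$-th variable of integration to $\BB(x_i,c_0\sqrt{t/n})$.
By Lemma~\ref{lem:osc}(a), this gives $K_t(x,y)\ge c^nt^{-q/2}$, which implies \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:partition}]
The hypothesis of Proposition~\ref{prop:quoted}(b) follows from \eqref{gauss} and Schur's test when $t\le1$, and from the boundedness of $\XX$ when $t>1$.
Let $c_*$ be as in that proposition.
We fix a smooth, even function $\eta:\RR\to[0,1]$, supported on $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$.
For small $\delta>0$, let $t=\delta^4$, $\gamma(\tau)=(4\pi t)^{-1/2}\exp(-\tau^2/(4t))$, and
$$
m_\delta(\lambda)=\frac{\int\eta(\tau/\delta)\gamma(\tau)\cos(\tau\lambda)d\tau}{\int\eta(\tau/\delta)\gamma(\tau)d\tau}.
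$$
The $j$-th derivative of $(1-\eta(\tau/\delta))\gamma(\tau)$ has $L^1$ norm at most $c(j)e^{-2/\delta}$. Integration by parts therefore shows that for all $j\ge0$ and $\lambda\ge0$,
\begin{equation}\label{multiplier}
|m_\delta(\lambda)-e^{-t\lambda^2}|\le c(j)e^{-1/\delta}(1+\lambda)^{-j},\qquad |m_\delta(\lambda)|\le c(j)\delta^{-2j}(1+\lambda)^{-j}.
\end{equation}
The operator $T_\delta=m_\delta(\sqrt L)$ satisfies $T_\delta1=1$, and enlarges supports by at most $c_*\delta$.
By \eqref{christoffel} and \eqref{multiplier}, if $|\chi|\le1$, then $T_\delta\chi$ is continuous, and $\|T_\delta\chi-P_t\chi\|_\infty\le ce^{-1/\delta}$.

Given $r>0$, we cover $\XX$ by balls $\BB(x_i,r/2)$, $1\le i\le N$. For large $n$, we define
$$
B_{i,n}=\BB(x_i,(1-2^{-n})r),\qquad \delta_n=\frac{r}{2^{n+2}c_*},\qquad h_{i,n}=T_{\delta_n}\Big(\one_{B_{i,n}}\Big/\sum_{l=1}^N\one_{B_{l,n}}\Big).
$$
Then $\sum_ih_{i,n}=1$, and $h_{i,n}$ vanishes outside $B_{i,n+1}$.
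Since $K_t\ge0$, we have $h_{i,n}\ge-ce^{-1/\delta_n}$ everywhere.
On $B_{i,n-1}$, \eqref{moments} gives
$$
h_{i,n}\ge(1-c\delta_n^2)/N-ce^{-1/\delta_n}\ge1/(2N)
$$
if $n$ is large. With a large integer $n_0$, we set
$$
\psi_i=\sum_{n\ge n_0}e^{-n^2}h_{i,n}\Big/\sum_{n\ge n_0}e^{-n^2}.
$$
The functions $\psi_i$ add up to $1$, and $\psi_i$ is supported on $\BB(x_i,r)$.
By \eqref{multiplier}, $\sum_k(1+\lambda_k)^{2j}\langle\psi_i,\phi_k\rangle^2<\infty$ for every $j$.
Together with \eqref{christoffel}, this implies that $\psi_i\in C^\infty$.

It remains to show that $\psi_i(x)\ge0$.
We may assume that there is a least $n\ge n_0$ with $h_{i,n}(x)\ne0$.
Then $x\in B_{i,n+1}$, so that $h_{i,l}(x)\ge1/(2N)$ for all $l\ge n+2$.
Hence, the numerator of $\psi_i(x)$ is at least
$$
e^{-(n+2)^2}/(2N)-ce^{-n^2}e^{-1/\delta_n}.
$$
Since $1/\delta_n$ grows geometrically, this is positive when $n_0$ is large enough.
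\end{proof}

\appendix
\section{Two facts about semigroups}\label{sec:app}

Part (a) below is the first Beurling-Deny criterion \cite[Theorem~1.3.2]{Da89}.
Part (b) is the passage from Davies-Gaffney estimates to finite speed of propagation; see \cite{Si} and \cite[Section~3]{CS}.

\begin{prop}\label{prop:quoted}
Let $L$ be a non-negative self-adjoint operator on the real space $L^2(\mu^*)$, with the form $(\E,\D)$.\\
{\rm (a)} The operators $\exp(-tL)$, $t>0$, preserve positivity if and only if $\E(|u|)\le\E(u)$ for every $u\in\D$.\\
{\rm (b)} For $u,v\in L^2(\mu^*)$, let $d(u,v)$ be the distance between their supports. Suppose that
$$
|\langle\exp(-tL)u,v\rangle|\le c_1\exp(-c_2d(u,v)^2/t)\|u\|_2\|v\|_2
$$
for all $u,v$ and all $t>0$. Then there is $c_*>0$ such that $\langle\cos(\tau\sqrt L)u,v\rangle=0$ whenever $d(u,v)>c_*|\tau|$.
\end{prop}

\end{document}
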